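# Pre-Additive Noise Models: Exact Representation and Critical Noise Moments with Application to Survival Engression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models of kidney graft survival can be built by adding noise to the covariates before a nonlinear link, so that log-failure time is sampled as $g(x+\eta)+\beta^\top x$. With one covariate and a monotone link, this pre-additive noise model (pre-ANM) is rigid enough to extrapolate beyond the data. This study asks what the model assumes when $d$ covariates range over a cube and the noise law is free. For $d\ge2$, we prove that every conditional law with a $C^1$ distribution function, a positive density on the line and uniformly Lipschitz quantiles is exactly a pre-ANM. The link can be smooth and increasing in every coordinate, and the noise density smooth and positive. Monotone pre-ANMs therefore do not extrapolate in any dimension above one. We then determine how much noise is needed, for $s$-Hölder distribution functions ($s>1$) whose densities live on a bounded interval and are bounded below there. With Lipschitz links, one noise law having all moments of order below $d(s-1)$ represents every such law with given bounds. A dense set of these laws admits no such representation with a finite moment of order above $d(s-1)$. For uniformly increasing Lipschitz links and $d\ge2$, the critical order is $(d-1)(s-1)$. If slopes are bounded by a sufficiently large $L$ and the noise by $R\ge1$, the worst-case excess energy score is $(LR^d)^{-2s+o(1)}$. The lower bound applies to the survival model EnSurv at any network width or depth.

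## 1 Introduction

A clinician who is offered a donor kidney needs the distribution of the time to graft failure, often for a donor–recipient profile that is rare in the registry. Generative survival models supply this distribution through a sampler. Usually the sampler receives the covariates and the noise as separate inputs (Zhou et al., 2022). By the noise-outsourcing lemma (Kallenberg, 2002), every conditional law has this form. EnSurv (Pathak et al., 2026) instead generates log-failure times as
$$
U(x)=g(x+\eta)+\beta^\top x, \tag{1}
$$
where the law of $\eta$ does not depend on $x$. The link $g$ sees only the sum of the covariates and the noise.

This pre-additive noise model (pre-ANM) comes from engression (Shen and Meinshausen, 2025; reviewed by Chakraborty et al., 2026), and its appeal is extrapolation. For a scalar covariate, under monotonicity and regularity conditions, Shen and Meinshausen prove that two pre-ANMs that agree on the training support agree everywhere. Pathak et al. fit (1) with 48 features and classify it as distribution-free. Their result on recovering the true survival curve assumes that the family contains the target, and their error bound contains an approximation term $a_\Theta$ that is not estimated.

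A family that contains every smooth law cannot extrapolate, so it matters which laws have the form (1). A count of variables suggests that few do. The link and the noise density are functions of $d$ variables, whereas a conditional distribution function has $d+1$. We show that this count gives the wrong answer when the noise is unrestricted, and that a refined count gives the right answer when its tails are controlled. We make three contributions.

1. For $d\ge2$ and $C^1$ laws with positive densities, we characterize the pre-ANMs whose link has its gradient in a given open convex set not containing zero. Up to the boundary of that set, the only restriction is the same constraint on the conditional quantiles. Hence the univariate extrapolation theorem fails for coordinatewise increasing links.
2. For $s$-Hölder laws on a bounded interval with densities bounded below, we find the critical moment order of the noise. It is $d(s-1)$ for Lipschitz links, and $(d-1)(s-1)$ when $d\ge2$ and the link is also uniformly increasing.
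3. For the same laws, we find the exponent of the best approximation under bounded noise and bounded slopes. This gives a lower bound on $a_\Theta$.

We know of no earlier representation theorem of this kind for (1), but the proofs borrow several ideas. Exhausting a strictly admissible remainder in stages goes back to Nash (1954). Sawtooth maps were used to spread generator noise by Bailey and Telgarsky (2018). Cancelling harmonics with phase-shifted carriers is standard in pulse-width modulation (Holmes and Lipo, 2003). Proving non-representability by comparing the sizes of function classes is the method of Vitushkin (1954) and Kolmogorov and Tikhomirov (1959).

Section 2 gives an example, and Section 3 sets up the problem. Section 4 states the results, Section 5 applies them to EnSurv, and Section 6 discusses their limits. The proofs are in the Supplementary Material.

## 2 Motivating Example: An Irrelevant Covariate

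Let $x_1\in[0,1]$ be a donor risk score, and suppose that log-failure time is $N(x_1+x_1^2,1)$. Its $v$-quantile is $Q(x_1,v)=x_1+x_1^2+z_v$, where $z_v$ is the standard normal quantile.

A univariate pre-ANM with a smooth link and $g'>0$ has quantiles $g(x_1+h(v))+\beta x_1$, where $h$ is the quantile function of the noise. The ratio $(\partial_{x_1}Q-\beta)/\partial_vQ$ must then be free of $x_1$. In the example this fails for every $\beta$, so the law is not such a model.

Now record a second covariate $x_2$ that has no effect on survival. Theorem 1, applied with $\beta=(0,-1)^\top$ and $K=(0,\infty)^2$, shows that the same law is exactly a pre-ANM. Its link is smooth and strictly increasing in both coordinates, and its noise has a smooth positive density.

## 3 Methodology

### 3.1 Problem Formulation

Let $\mathcal X=[0,1]^d$, let $Z$ be the log-failure time, and write $F(x,z)=\mathbb P(Z\le z\mid X=x)$. We use two classes of targets.

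We call $F$ *regular* if $F\in C^1(\mathcal X\times\mathbb R)$ and $\partial_zF>0$ everywhere. Its quantile function $Q(x,\cdot)=F(x,\cdot)^{-1}$ then satisfies
$$
\nabla_xQ(x,v)=-\frac{\nabla_xF}{\partial_zF}\big(x,Q(x,v)\big). \tag{2}
$$

For the quantitative results, fix $s>1$ and put $r=\lceil s\rceil-1$. For a function $G$ on $\mathbb R^d\times[0,1]$, let $\|G\|_s$ be the largest of the supremum norms of $G,DG,\dots,D^rG$ and the $(s-r)$-Hölder seminorm of $D^rG$. For $B\ge1$, define
$$
\mathcal F_s(B)=\{F:\ F(\cdot,0)=0,\ F(\cdot,1)=1,\ \|F\|_s\le B,\ \partial_zF\ge1/B\},
\qquad \mathcal F_s=\bigcup_B\mathcal F_s(B).
$$
These describe outcomes rescaled to $[0,1]$. We set $F=0$ for $z<0$ and $F=1$ for $z>1$.

### 3.2 Model Formulation

A model $U=(g,\beta,\eta)$ consists of a link $g:\mathbb R^d\to\mathbb R$, a vector $\beta$ and a random vector $\eta$. Allowing any law for $\eta$ corresponds to leaving the noise map $h_\phi$ of EnSurv unrestricted. Put $F_U(x,z)=\mathbb P\{U(x)\le z\}$. The model *represents* $F$ if $F_U=F$ at every point of $\mathcal X\times\mathbb R$.

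A link is *uniformly increasing* if, for some $c>0$, we have $g(u+te_i)-g(u)\ge ct$ for all $u$, all $t\ge0$ and all coordinate vectors $e_i$.

For $L,R\ge1$, let $\mathcal M(L,R)$ contain the models with $g$ $L$-Lipschitz, $|\beta|\le L$ and $\eta\in[-R,R]^d$. The approximation error of this family is
$$
a(F;L,R)=\inf_{U\in\mathcal M(L,R)}\int_{\mathcal X}\int_{\mathbb R}\{F_U(x,z)-F(x,z)\}^2\,dz\,dx. \tag{3}
$$
The double integral is the excess energy score under uniform covariates (Pathak et al., 2026, Proposition 1).

### 3.3 Construction

Suppose that the noise falls near one of many widely separated centres. Then $x+\eta$ reveals the centre, so the link can act differently around each one. A single pre-ANM can therefore realize a countable mixture of pre-ANMs with small noise. When $d\ge2$, the centres can be placed along a level set of a linear function, which leaves room for the link to be monotone. The main work is to make the mixture equal to the target, and to find how many centres this takes.

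## 4 Theoretical Properties

We begin with exact representation and its consequence for extrapolation. We then turn to the tails of the noise and to approximation.

**Theorem 1 (Exact representation).** *Let $d\ge2$ and $\beta\in\mathbb R^d$. Let $K\subset\mathbb R^d$ be a nonempty open convex set with $0\notin K$, and let $F$ be regular.*

*(i) Suppose that $\nabla_xQ-\beta\in K$ on $\mathcal X\times(0,1)$. Then $F$ is represented by a model $(g,\beta,\eta)$ in which $g\in C^\infty$, $\nabla g\in K$ on $\mathbb R^d$, and $\eta$ has a strictly positive $C^\infty$ density. Finitely many such $F$ can be represented with the same $\eta$.*

*(ii) Conversely, suppose that $(g,\beta,\eta)$ represents $F$, with $g\in C^1$ and $\nabla g\in K$. Then $\nabla_xQ-\beta$ takes values in the closure of $K$.*

With $K=(0,\infty)^d$ and $\beta=0$, a monotone pre-ANM is thus essentially the same thing as a stochastically increasing family. If $\beta$ is free, even this ordering disappears.

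**Corollary 1 (Failure of extrapolation).** *Let $d\ge2$ and let $F$ be regular.*

*(i) $F$ has a representation with a Lipschitz link if and only if $\nabla_xQ$ is bounded. In that case the link can also be smooth and uniformly increasing, and the noise density smooth and positive.*

*(ii) Suppose that $\nabla_xQ$ is bounded. Let $\mathcal X_0\subset\mathcal X$ be closed, $x_*\in\mathcal X\setminus\mathcal X_0$ and $t\in\mathbb R$. There are two models as in (i), with the same $\beta$ and $\eta$, that both reproduce $F$ on $\mathcal X_0$ and whose laws at $x_*$ differ by the shift $t$.*

Theorem 1 gives no control of the tails of $\eta$. The next result shows that heavy tails are unavoidable and finds their order. In it, $k=d$ refers to Lipschitz links, and $k=d-1$ refers to uniformly increasing Lipschitz links.

**Theorem 2 (Critical moment order).** *Let $s>1$. There is a set $\mathcal H_s\subset\mathcal F_s$, dense in the norm $\|\cdot\|_s$, such that the following hold for either type of link, provided $k\ge1$.*

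*(i) For each $B$ there are $L$, $\beta$ and $\eta$, with*
$$
\mathbb E|\eta|^q<\infty\qquad\text{for all }0<q<k(s-1),
$$
*such that every $F\in\mathcal F_s(B)$ is represented by $(g,\beta,\eta)$ for some $L$-Lipschitz link $g$ of that type. For $k=d$, one can take $\beta=0$ and $\eta$ with a $C^\infty$ density. For $k=d-1$, the noise we construct lies in a hyperplane.*

*(ii) If $F\in\mathcal H_s$, every representation of $F$ with a link of that type has*
$$
\mathbb E|\eta|^q=\infty\qquad\text{for all }q>k(s-1).
$$

In particular, no law in $\mathcal H_s$ is produced by a Lipschitz link with Gaussian or uniform noise, or with any Lipschitz transformation of such noise. For bounded noise we can quantify the resulting error.

**Theorem 3 (Approximation with bounded noise).** *Let $d\ge1$, $s>1$ and $\varepsilon>0$.*

*(i) There is $C=C(d,s,B,\varepsilon)$ such that, for all $F\in\mathcal F_s(B)$, $L\ge48B^2$ and $R\ge1$,*
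$$
a(F;L,R)\le C\,(LR^d)^{-2s+\varepsilon}.
$$

*(ii) For each $F\in\mathcal H_s$ there is $c=c(F,\varepsilon)>0$ such that, for all $L,R\ge1$,*
$$
a(F;L,R)\ge c\,(LR^d)^{-2s-\varepsilon}.
$$
*This remains true if the inner integral in (3) is restricted to $[0,1/2]$.*

The set $\mathcal H_s$ meets $\mathcal F_s(B)$ for every $B>1$, because it has elements arbitrarily close to $F(x,z)=z$. The two exponents therefore match on each of these classes. The resolution of a pre-ANM is set by the product of the slope of its link and the volume available to its noise.

## 5 Application to EnSurv

### 5.1 Domain Knowledge

EnSurv penalizes derivatives of the generator that contradict known clinical directions. Given a nonempty list of such directions, take $\beta=0$ and let $K$ consist of the vectors with the prescribed strict signs. Suppose that $d\ge2$, and that the law of $Z$ is regular and its quantile derivatives have those signs. Theorem 1 gives an exact generator that obeys the directions for every noise value, so its penalty is zero on every data set. For a horizon $\tau$, the link $\min(g,\log\tau)$ represents the restricted log-time and keeps the directions in the weak sense.

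### 5.2 Approximation Error

Let $X$ be uniform on $\mathcal X$, let $F\in\mathcal H_s$ and $\log\tau\in[1/2,1)$, and suppose that no one is censored before $\tau$. The pooled-completion target of EnSurv then agrees with $F$ below the horizon. By Theorem 3(ii), every network family contained in $\mathcal M(L,R)$ has
$$
a_\Theta\ge c\,(LR^d)^{-2s-\varepsilon}.
$$
Additional width, depth or data cannot remove this error while $L$ and $R$ stay fixed. By contrast, the Lipschitz generator $(x,v)\mapsto F(x,\cdot)^{-1}(v)$, with a separate uniform input $v$, is exact.

## 6 Discussion

With two or more covariates and a free noise law, pre-additivity and a monotone link place no restriction on regular laws with uniformly Lipschitz quantiles. A multivariate extrapolation guarantee therefore needs a further assumption. On the Hölder classes, light-tailed noise combined with a Lipschitz link is a real restriction, and Theorems 2 and 3 measure it.

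### Limitations and Future Directions

Our exact representations use highly multimodal noise laws that are built for the purpose. The positive results do not cover noise required to be Gaussian, unimodal or independent across coordinates, and extrapolation may survive under such conditions. The links are not finite networks, and we make no claim about what training finds. The endpoint $q=k(s-1)$ and the subpolynomial factors in Theorem 3 are open. So is the case of vector outcomes, which is relevant to competing risks.

## References

Bailey, B. and Telgarsky, M. (2018). Size-noise tradeoffs in generative networks. *Advances in Neural Information Processing Systems* 31.

Chakraborty, T., Majumdar, N., Muhsina VS and Younes, G. (2026). Engression: modeling principles, recent advances, and applications to time series forecasting. arXiv:2612.01577.

Holmes, D. G. and Lipo, T. A. (2003). *Pulse Width Modulation for Power Converters*. Wiley–IEEE Press.

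Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14(2), 3–86.

McShane, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 837–842.

Nash, J. (1954). $C^1$ isometric imbeddings. *Ann. of Math.* 60, 383–396.

Pathak, R., Koley, T., Basak, S., Bandyopadhyay, D. and Chakraborty, T. (2026). EnSurv: deep generative survival modeling with application to kidney graft outcomes. arXiv:2611.32127.

Shen, X. and Meinshausen, N. (2025). Engression: extrapolation through the lens of distributional regression. *J. R. Stat. Soc. Ser. B* 87. arXiv:2307.00835.

Vitushkin, A. G. (1954). On Hilbert's thirteenth problem. *Dokl. Akad. Nauk SSSR* 95, 701–704.

Zhou, X., Su, W., Liu, C., Jiao, Y., Zhao, X. and Huang, J. (2022). Deep generative survival analysis: nonparametric estimation of conditional survival function. arXiv:2205.09633.

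# Supplementary Material

## A Additional Theoretical Results

Lemmas S.1 and S.2 support Theorem 1. Lemmas S.3 and S.4 give the upper bounds in Theorems 2 and 3. Lemma S.5 and Proposition S.1 give the lower bounds. The constants $c$ and $C$ may change from line to line.

### A.1 Links with a Gradient Constraint

Fix $K$ as in Theorem 1 and a vector $\gamma\in K$. Call a link *tame* if it is smooth, has its gradient in $K$, and equals $\gamma^\top u$ outside a compact set.

The cone $\widehat K=\{t(-y,1):t>0,\ y\in K\}$ is open in $\mathbb R^{d+1}$. Let $\mathcal G$ contain the functions $G\in C^1(\mathcal X\times\mathbb R)$ such that $\nabla G\in\widehat K$ everywhere, $G(x,-\infty)=0$, and $G(x,\infty)$ is a finite constant $m(G)$. We call $m(G)$ the mass of $G$. For $p\ge0$, put
$$
\Gamma[g,p](x,z)=\int\mathbf 1\{g(x+y)\le z\}\,p(y)\,dy .
$$

**Lemma S.1 (Extension).** *Let $\tilde g$ be smooth near a compact cube $\mathcal X'$, with $\nabla\tilde g\in K$ on $\mathcal X'$. For every compact set $E$ in the interior of $\mathcal X'$, some tame link agrees with $\tilde g$ on $E$.*

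**Lemma S.2 (Removing mass).** *Let $G\in\mathcal G$.*

*(i) If $g$ is tame and $0\le p\in C_c^\infty$, then $G-\epsilon\Gamma[g,p]\in\mathcal G$ for all small $\epsilon>0$.*

*(ii) There are finitely many tame links $g_j$ and functions $0\le p_j\in C_c^\infty$ such that $G'=G-\sum_j\Gamma[g_j,p_j]$ lies in $\mathcal G$ and $m(G')\le\frac34m(G)$. For finitely many $G$ of equal mass, the same $p_j$ can be used.*

### A.2 Phase-Shifted Links

Fix a subspace $V\subseteq\mathbb R^d$ of dimension $k\ge1$ and a unit vector $e\in V$. Convolutions act on $x$ along $V$, and $f_M(y)=M^kf(My)$. Let $\xi$ have an even smooth density $\rho$ on $V$, supported in $\{|y|\le1/2\}$. Its characteristic function satisfies $\hat\rho(\omega)\ge\cos1>0$ for $|\omega|\le2$.

Given constants $A\ge1$ and $A_0,A_1,\dots$, and $M\ge1$, call $H\in\mathcal F_s$ *$M$-admissible* if, for all $j\ge0$,
$$
|\nabla_xH|\le A,\quad \partial_zH\ge\frac1A,\quad
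\|\partial_e^{j+1}H\|_\infty\le A_jM^j,\quad
\|\partial_e^jH\|_s\le A_jM^{j+s-1}.
$$
Write $Q_H(u,\cdot)=H(u,\cdot)^{-1}$ and $\operatorname{tri}(t)=2\operatorname{dist}(t,\mathbb Z)$. For $\Lambda\ge A$ and an integer $N\ge1$, define
$$
g_j(u)=Q_H\big(u,\operatorname{tri}(\Lambda e^\top u+j/N)\big),\qquad
TH(x,z)=\frac1N\sum_{j=0}^{N-1}\mathbb P\{g_j(x+\xi/M)\le z\}. \tag{S.1}
$$

**Lemma S.3 (Cancellation).** *Let $H$ be $M$-admissible, and suppose that $\Lambda N\ge M^{1+\theta}$ with $\theta>0$. Then each $g_j$ is $3A\Lambda$-Lipschitz, and*
$$
\|TH-\rho_M*H\|_s\le C(\theta)M^{-2s}.
$$
*The constant does not depend on $H$, $M$, $N$ or $\Lambda$. If $M$-admissible functions $H_n$ converge pointwise to $H$, then $TH_n\to TH$ pointwise.*

Choose an even Schwartz function $\varphi$ on $V$ with $\hat\varphi=1$ on $\{|\omega|\le1\}$ and $\hat\varphi=0$ on $\{|\omega|\ge2\}$. Define Schwartz functions $\psi$ and $\zeta$ by $\hat\psi=\hat\varphi/\hat\rho$ and $\hat\zeta=\{\hat\varphi-\hat\varphi(2\,\cdot)\}/\hat\rho$. Then
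$$
\rho_M*\psi_M=\varphi_M,\qquad \rho_M*\zeta_M=\varphi_M-\varphi_{M/2}. \tag{S.2}
$$

**Lemma S.4 (Frequency bands).** *Let $A=4B$. There are constants $C_0$, $M_*$ and $A_0,A_1,\dots$ such that, for all $G\in\mathcal F_s(2B)$ and $M\ge M_*$:*

*(i) $\|\varphi_M*G-G\|_\infty\le C_0M^{-s}$;*

*(ii) $z+(\zeta_M*G)/(C_0M^{1-s})$ is $M$-admissible;*

*(iii) $(\psi_M*G-\alpha z)/(1-\alpha)$ is $M$-admissible for $0\le\alpha\le1/(8B)$.*

### A.3 Counting Models

For an even integer $n$ and $\theta\in(0,1)$, let $\mathcal M_{n,\theta}$ contain the models for which there are $L,N\ge1$ such that:

- $LN\le n^{1-\theta}$;
- $g$ is $L$-Lipschitz and $|\beta|\le L$;
- $\eta$ is supported in at most $N$ closed unit lattice cubes inside $[-n,n]^d$.

Fix a nonzero $\chi\in C_c^\infty((0,1)^{d+1})$ and put $\phi=\partial_z\chi$. Let $I_n=\{0,\dots,n-1\}^d\times\{0,\dots,n/2-1\}$. For a conditional distribution function $F$ and $\mathbf a\in I_n$, set
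$$
t_{\mathbf a}(F)=\int_{\mathcal X}\int\phi\big(n(x,z)-\mathbf a\big)\,F(x,dz)\,dx .
$$

**Lemma S.5 (Entropy).** *For fixed $\theta$ and $b>0$, the vectors $(t_{\mathbf a}(F_U))_{\mathbf a\in I_n}$ with $U\in\mathcal M_{n,\theta}$ can be covered by $\exp\{o(n^{d+1})\}$ balls of radius $n^{-b}$ in the supremum norm.*

**Proposition S.1 (Hard targets).** *There is a dense set $\mathcal H_s\subset\mathcal F_s$ with the following property. For each $F\in\mathcal H_s$ there is $c>0$ such that, for every $\theta\in(0,1)$, all sufficiently large $n=2^\ell$ and all $U\in\mathcal M_{n,\theta}$,*
$$
\int_{\mathcal X}\int_0^{1/2}|F_U-F|\,dz\,dx\ge c\,\ell^{-2}n^{-s},\qquad
\sup_{x\in\mathcal X}d_{\rm TV}\{F_U(x,\cdot),F(x,\cdot)\}\ge c\,\ell^{-2}n^{1-s}. \tag{S.3}
$$

## B Mathematical Proofs

### B.1 Proof for Lemma S.1

Choose a compact convex set $K_0\subset K$ containing $\gamma$ and $\nabla\tilde g(\mathcal X')$. Let $\sigma(u)=\max_{y\in K_0}y^\top u$. As in McShane (1934), put
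$$
g_1(u)=\min_{u'\in\mathcal X'}\{\tilde g(u')+\sigma(u-u')\}.
$$
On the convex set $\mathcal X'$ we have $\tilde g(u)-\tilde g(u')\le\sigma(u-u')$, so $g_1=\tilde g$ there. Subadditivity of $\sigma$ gives $g_1(u)-g_1(u')\le\sigma(u-u')$ on $\mathbb R^d$. A mollification $g_2$ of $g_1$ inherits this inequality, so $\nabla g_2\in K_0$.

Let $\chi_1$ be a smooth cutoff with values in $[0,1]$, equal to one on $E$ and supported in the interior of $\mathcal X'$. Put $g_3=\chi_1\tilde g+(1-\chi_1)g_2$. Its gradient is an element of $K_0$ plus $(\tilde g-g_2)\nabla\chi_1$. For a fine enough mollification, $\nabla g_3$ therefore stays in a compact convex set $K_1$ with $K_0\subset K_1\subset K$.

Finally, let $\chi_2(u)=\chi_0(\delta\log(1+|u|^2))$. Here $\chi_0$ is smooth with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. Then $(1+|u|)|\nabla\chi_2(u)|\le C\delta$. The gradient of $\chi_2g_3+(1-\chi_2)\gamma^\top u$ is an element of $K_1$ plus $(g_3-\gamma^\top u)\nabla\chi_2$. The last term is uniformly $O(\delta)$, because $g_3$ grows at most linearly. For small $\delta$, this function is tame and equals $\tilde g$ on $E$. ∎

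### B.2 Proof for Lemma S.2

Since $K$ is open and convex and $0\notin K$, some vector $e_0$ satisfies $e_0^\top y>0$ for all $y\in K$. Suppose that $g$ is smooth with $\nabla g\in K$ on an open convex set containing $\mathcal X+\operatorname{supp}p$. Then $u\mapsto(g(u),\operatorname{proj}_{e_0^\perp}u)$ is a diffeomorphism of that set onto its image. In these coordinates,
$$
\Gamma[g,p](x,z)=\int\mathbf 1\{g(u)\le z\}\,p(u-x)\,du
$$
is the integral of a smooth compactly supported function over a half-space. It is therefore smooth in $(x,z)$, jointly with any parameter on which $g$ depends smoothly. Its gradient vanishes for large $|z|$.

(i) On the compact set outside which $\nabla\Gamma[g,p]$ vanishes, $\nabla G$ stays in a compact subset of the open set $\widehat K$. A small enough perturbation stays in $\widehat K$.

(ii) By scaling, assume $m(G)=1$. Fix $w\in C_c^\infty(0,1)$ with $0\le w\le1/2$ and $\int w=1/3$. Let $W(v)=\int_0^vw$, and let $J\subset(0,1)$ be a compact interval containing $\operatorname{supp}w$. By compactness of $\mathcal X$, there is $z_0$ with
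$$
G(x,-z_0)<\min J,\qquad G(x,z_0)>\max J\qquad(x\in\mathcal X).
$$
Put $Y=\mathcal X\times[-z_0,z_0]$. On $Y$, the gradient $\nabla\{G-W(G)\}=\{1-w(G)\}\nabla G$ stays in a compact subset of $\widehat K$. It therefore suffices to approximate $W(G)$ in $C^1(Y)$ by a sum $\sum_j\Gamma[g_j,p_j]$ that has mass at least $1/4$ and zero gradient outside $Y$. We do this in three steps.

First, take a polynomial $\tilde G$ close to $G$ in $C^1(Y)$, so that $W(\tilde G)$ is close to $W(G)$. On a slightly larger cube $\mathcal X'$, it satisfies the two displayed inequalities, and $\nabla\tilde G\in\widehat K$ for $|z|\le z_0$. For $v\in J$, the equation $\tilde G(u,\tilde Q_v(u))=v$ defines $\tilde Q_v:\mathcal X'\to(-z_0,z_0)$. This function is smooth in $(u,v)$, and $\nabla\tilde Q_v\in K$.

Second, let $p$ be a smooth probability density supported in a small ball about zero. On $Y$,
$$
\int_Jw(v)\,\Gamma[\tilde Q_v,p](x,z)\,dv=\int W\{\tilde G(x+y,z)\}\,p(y)\,dy .
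$$
The right side tends to $W(\tilde G)$ in $C^1(Y)$ as the ball shrinks.

Third, fix such a $p$. The map $v\mapsto\Gamma[\tilde Q_v,p]$ is continuous into $C^1(Y)$, so Riemann sums of the left side converge in $C^1(Y)$. Their masses tend to $1/3$, and their gradients vanish outside $Y$. Take a fine Riemann sum, with nodes $v_j$ and mesh $\Delta v$, and put $p_j=w(v_j)\Delta v\,p$. Lemma S.1 gives a tame $g_j$ equal to $\tilde Q_{v_j}$ on $\mathcal X+\operatorname{supp}p$.

The ball and then the mesh only need to be small enough. They can therefore be shared by finitely many $G$. ∎

### B.3 Proof for Theorem 1

Replacing $F(x,z)$ by $F(x,z+\beta^\top x)$ reduces both parts to $\beta=0$.

(i) By (2), $F\in\mathcal G$. We construct tame links $g^{(n)}$, functions $0\le p^{(n)}\in C_c^\infty$ and remainders $G_n\in\mathcal G$ with
$$
F=\Gamma[g^{(n)},p^{(n)}]+G_n,\qquad m(G_n)\le(3/4)^n. \tag{S.4}
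$$
Start from $g^{(0)}(u)=\gamma^\top u$, $p^{(0)}=0$ and $G_0=F$.

At stage $n$, take $0\le\pi_n\in C_c^\infty$ that is positive on $\{|u|\le n\}$. By Lemma S.2(i), we can scale it so that $\|\pi_n\|_{C^n}\le2^{-n}$ and $G_n-\Gamma[g^{(n)},\pi_n]\in\mathcal G$. Apply Lemma S.2(ii) to this difference, obtaining $g_j$, $p_j$ and a remainder $G_{n+1}$.

Let $D_j$ be a closed ball containing $\mathcal X+\operatorname{supp}p_j$, outside which $g_j=\gamma^\top u$. Let $D$ be such a ball for the pair $(g^{(n)},p^{(n)}+\pi_n)$. Since $d\ge2$, the hyperplane $\gamma^\perp$ is unbounded. We can thus choose $c_j\in\gamma^\perp$ so that $D$ and the balls $c_j+D_j$ are pairwise disjoint. Define
$$
g^{(n+1)}(u)=g^{(n)}(u)+\sum_j\{g_j(u-c_j)-\gamma^\top u\},\qquad
p^{(n+1)}=p^{(n)}+\pi_n+\sum_jp_j(\cdot-c_j).
$$
Because $\gamma^\top c_j=0$, the new link equals $g_j(\cdot-c_j)$ on $c_j+D_j$ and equals $g^{(n)}$ elsewhere. It is tame, and (S.4) holds at stage $n+1$.

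After stage $n$, the link is never changed on $\{|u|\le n\}$ or on $\mathcal X+\operatorname{supp}p^{(n)}$. The links therefore stabilize to a smooth $g$ with $\nabla g\in K$, and $\Gamma[g,p^{(n)}]=F-G_n$.

The increasing limit $p$ of $p^{(n)}$ is $\sum_n\pi_n$ plus a locally finite sum of smooth functions. It is smooth and positive. Since $0\le G_n\le(3/4)^n$, monotone convergence gives $\int p=1$ and $\Gamma[g,p]=F$.

For finitely many targets, use the same $\pi_n$, $p_j$ and $c_j$ at each stage. The remainders keep equal masses, and the limit $p$ is common to all the targets.

(ii) Let $\sigma(y)=\sup_{y'\in K}y^\top y'$. For $x$ in the interior of $\mathcal X$ and small $t>0$, we have $g(x+ty+\eta)\le g(x+\eta)+t\sigma(y)$. Hence $Q(x+ty,v)\le Q(x,v)+t\sigma(y)$, and so $y^\top\nabla_xQ\le\sigma(y)$ for every $y$. This places $\nabla_xQ$ in the closure of $K$. Continuity extends the conclusion to the boundary of $\mathcal X$. ∎

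### B.4 Proof for Corollary 1

If $g$ is $L$-Lipschitz, then $|U(x)-U(x')|\le(L+|\beta|)|x-x'|$, and the quantiles inherit this bound. Conversely, if $|\nabla_xQ|\le A$, apply Theorem 1 with $\beta=-(A+2)(1,\dots,1)^\top$ and $K=(1,2A+3)^d$. This proves (i).

For (ii), take a smooth function $f$ that vanishes on $\mathcal X_0$ and has $f(x_*)=t$. The targets $F(x,z)$ and $F(x,z-f(x))$ are both regular with bounded quantile gradients. Apply Theorem 1 to the pair, with a common $A$. ∎

### B.5 Proof for Lemma S.3

We have $|\nabla_uQ_H|\le A^2$ and $\partial_vQ_H\le A$. Hence $g_j$ has Lipschitz constant at most $A^2+2A\Lambda\le3A\Lambda$.

The inequality $g_j(u)\le z$ is equivalent to $\operatorname{tri}(\Lambda e^\top u+j/N)\le H(u,z)$. Expand the indicator in a Fourier series. Averaging over $j$ removes every frequency not divisible by $N$, so for $v\in[0,1]$,
$$
\frac1N\sum_j\mathbf 1\{\operatorname{tri}(t+j/N)\le v\}
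=v+\sum_{n\ne0}\frac{e^{2\pi inN(t+v/2)}-e^{2\pi inN(t-v/2)}}{2\pi inN}.
$$
The symmetric partial sums are uniformly bounded, and the identity holds unless $N(t\pm v/2)\in\mathbb Z$.

Put $\Phi_\pm(u,z)=e^\top u\pm H(u,z)/(2\Lambda)$. Since $\partial_e\Phi_\pm\in[1/2,3/2]$, the exceptional event has probability zero at $u=x+\xi/M$. This also gives the last assertion of the lemma, by dominated convergence. Taking expectations,
$$
TH-\rho_M*H=\sum_{n\ne0}\frac{J_n^+-J_n^-}{2\pi inN},\qquad
J_n^\pm(x,z)=\int_Ve^{i\lambda\Phi_\pm(x+y/M,z)}\rho(y)\,dy,
$$
where $\lambda=2\pi n\Omega$ and $\Omega=\Lambda N\ge M$.

Let $b_j=M^{-j}(\partial_e^{j+1}\Phi_\pm)(x+y/M,z)$. Integrating by parts $m$ times in $y$ along $e$ gives
$$
J_n^\pm=\Big(\frac{iM}{\lambda}\Big)^m\int_Ve^{i\lambda\Phi_\pm}\,\mathcal D^m\rho\,dy,\qquad \mathcal Df=\partial_e(f/b_0).
$$
Here $\mathcal D^m\rho$ is a linear combination of derivatives of $\rho$ times monomials in $1/b_0,b_1,\dots,b_m$. By admissibility, the $b_j$ are bounded, $b_0\ge1/2$, and $\|b_j\|_s\le CM^s$ as functions of $(x,z)$.

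We use two standard consequences of the product and chain rules. The first is $\|f_1f_2\|_s\le C\|f_1\|_s\|f_2\|_s$. The second is
$$
\|\Psi(f_1,\dots,f_l)\|_s\le C\big(1+\max_i\|f_i\|_s\big)^{\lceil s\rceil},
$$
valid when $\Psi$ has bounded derivatives of orders $0,\dots,\lceil s\rceil$ on a convex set containing the range. They give the following bounds:

- each monomial has norm at most $C_mM^{s\lceil s\rceil}$;
- the factor $e^{i\lambda e^\top(x+y/M)}$ has norm at most $C(|n|\Omega)^{\lceil s\rceil}$;
- the factor $e^{\pm i\pi nNH}$ has norm at most $C(|n|NM^{s-1})^{\lceil s\rceil}$.

Put $\kappa=(2s+1)\lceil s\rceil$, which does not depend on $m$. Since $M\le\Omega^{1/(1+\theta)}$,
$$
\|J_n^\pm\|_s\le C_m(|n|\Omega)^\kappa\Big(\frac M{|n|\Omega}\Big)^m
\le C_m|n|^{\kappa-m}\,\Omega^{\kappa-m\theta/(1+\theta)}.
$$
Choose $m$ with $m\theta/(1+\theta)\ge\kappa+2s$, and sum over $n$. ∎

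### B.6 Proof for Lemma S.4

The function $\varphi$ has integral one, and its moments of positive order vanish. Taylor's formula gives (i).

Every moment of $\partial_e^j\zeta$ vanishes, and $\nabla G$ has Hölder smoothness $s-1$. Hence
$$
\|\partial_e^j\nabla(\zeta_M*G)\|_\infty\le C_j'M^{j+1-s},\qquad
\|\partial_e^j(\zeta_M*G)\|_s\le C_j'M^j .
$$
Also, $\zeta_M*G$ vanishes at $z=0$ and $z=1$. Taking $C_0\ge2C_0'$ gives (ii).

Similarly,
$$
\|\partial_e^j\nabla(\psi_M*G)\|_\infty+\|\partial_e^j(\psi_M*G)\|_s\le C_j''M^j .
$$
Since $\int\psi=1$, the function $\psi_M*G$ has boundary values $0$ and $1$. For the same reason, $|\nabla(\psi_M*G-G)|\le CM^{-\min(1,s-1)}$, which is at most $1/(8B)$ for large $M$. The function in (iii) then has $z$-derivative at least $1/(4B)$ and $x$-gradient of length at most $4B$. ∎

### B.7 Proof for Lemma S.5

Let $D$ be the Minkowski sum of $\mathcal X$ and the union of the cubes supporting $\eta$. Let $\mu$ be the image of Lebesgue measure on $D$ under $u\mapsto(u,g(u)+\beta^\top u)$, and let $\nu$ be the law of $(\eta,\beta^\top\eta)$. The substitution $u=x+\eta$ gives
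$$
t_{\mathbf a}(F_U)=\iint\phi\big(n(y-y')-\mathbf a\big)\,\mu(dy)\,\nu(dy'). \tag{S.5}
$$
The mass of $\mu$ is at most $2^dn$. The measure $\nu$ lies in a box $[-Cn^2,Cn^2]^{d+1}$. After enlarging $C$, we may restrict $\mu$ to this box without changing (S.5).

Divide $\mathbb R^{d+1}$ into cells of side $\Delta=n^{-1-\theta/(2d)}$. Both measures lie on graphs of $2L$-Lipschitz functions over at most $N$ cubes of side at most two. Each therefore charges at most
$$
CLN\Delta^{-d}\le P:=Cn^{d+1-\theta/2}
$$
cells.

On each pair of cells, replace the integrand of (S.5) by its Taylor polynomial of degree $m-1$ at the pair of centres. The total error is at most $C_m\,n\,(n\Delta)^m$. For a large fixed $m$ and all large $n$, this is below $n^{-b}/4$.

What remains is bilinear in the local moments
$$
\int_{\rm cell}\{(y-y_{\rm centre})/\Delta\}^\alpha\,\mu(dy),\qquad|\alpha|<m,
$$
and their analogues for $\nu$. Its coefficients are bounded, and they depend only on $n$, $\mathbf a$ and the cells. There are at most $CP$ moments, each of size at most $2^dn$. Rounding them to multiples of $n^{-b'}$, with $b'$ large and fixed, changes the form by at most $n^{-b}/4$.

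Two models with the same charged cells and the same rounded moments thus have vectors within $n^{-b}$ of each other. Each cell and each rounded moment has at most $n^C$ possible values. The number of classes is therefore at most $\exp(CP\log n)=\exp\{o(n^{d+1})\}$. ∎

### B.8 Proof for Proposition S.1

Fix $F^0\in\mathcal F_s$ and a small $\alpha>0$. With independent uniform signs $\omega_{\ell,\mathbf a}$, put
$$
F(x,z)=F^0(x,z)+\alpha\sum_{\ell\ge1}\ell^{-2}2^{-\ell s}\sum_{\mathbf a\in I_{2^\ell}}\omega_{\ell,\mathbf a}\,\chi\big(2^\ell(x,z)-\mathbf a\big).
$$
Within each level the supports are disjoint, so $\|F-F^0\|_s\le C\alpha$. For small $\alpha$ we have $F\in\mathcal F_s$. It suffices to show that $F$ almost surely has the stated property.

Fix $n=2^\ell$ and condition on the signs at all other levels. Then
$$
t_{\mathbf a}(F)=t_{\mathbf a}'+\omega_{\ell,\mathbf a}\,\delta_n,\qquad
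\delta_n=\alpha\,\ell^{-2}n^{-s-d}\|\phi\|_2^2,
$$
where the $t'_{\mathbf a}$ are constants. For a fixed vector $t$, the events $|t_{\mathbf a}(F)-t_{\mathbf a}|\ge\delta_n$ are independent, and each has probability at least $1/2$. By Hoeffding's inequality, the probability that fewer than a quarter of them occur is at most $e^{-|I_n|/8}$, where $|I_n|=n^{d+1}/2$.

Take a union bound over the centres in Lemma S.5 with $b=s+d+1$, and apply the Borel–Cantelli lemma. For large $n$ we have $n^{-b}\le\delta_n/2$. Almost surely, therefore, for each rational $\theta$, all large $\ell$ and all $U\in\mathcal M_{n,\theta}$,
$$
\sum_{\mathbf a}|t_{\mathbf a}(F)-t_{\mathbf a}(F_U)|\ge|I_n|\,\delta_n/8=c\,\ell^{-2}n^{1-s}.
$$
The classes $\mathcal M_{n,\theta}$ grow as $\theta$ decreases, so this covers every $\theta$.

The test functions have disjoint supports in $\mathcal X\times[0,1/2]$. The left side is thus at most $C$ times the supremum of the total variation distances in (S.3). Integration by parts in $z$ also bounds it by $Cn\int_{\mathcal X}\int_0^{1/2}|F_U-F|$. These two bounds give (S.3). ∎

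### B.9 Proof for Theorem 2

**Part (i).** We first represent $F$ with $\beta=0$, a Lipschitz link, and noise in an arbitrary subspace $V$ of dimension $k\ge1$.

*Weights and scales.* Take the constants of Lemma S.4, and let $\Lambda=A=4B$. Choose $\theta(M)\to0$ so slowly that the constant in Lemma S.3 satisfies $C(\theta(M))\le M$ for all large $M$. Define
$$
M_\ell=2^\ell M_0,\qquad N_\ell=\lceil M_\ell^{1+\theta(M_\ell)}\rceil,\qquad
w_\ell=C_0M_\ell^{1-s}\ \ (\ell\ge1),\qquad w_0=1-\sum_{\ell\ge1}w_\ell .
$$
Take $M_0\ge\max(M_*,4B)$ so large that $1-w_0\le1/(8B)$ and $C(\theta(M_\ell))\le M_\ell$ for all $\ell\ge0$. None of these choices depends on $F\in\mathcal F_s(B)$.

*Decomposition.* Let
$$
\mathcal B=\{G:\ \|G-F\|_s\le1/(2B),\ G(\cdot,0)=0,\ G(\cdot,1)=1\}\subset\mathcal F_s(2B).
$$
For $G\in\mathcal B$, put
$$
H_0=\frac{\psi_{M_0}*G-(1-w_0)z}{w_0},\qquad H_\ell=z+\frac{\zeta_{M_\ell}*G}{w_\ell}\quad(\ell\ge1).
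$$
By Lemma S.4, each $H_\ell$ is $M_\ell$-admissible. By (S.2) and Lemma S.4(i), the sum $\sum_\ell w_\ell\,\rho_{M_\ell}*H_\ell$ telescopes to $G$.

Let $T_\ell$ be the operator (S.1) with parameters $(M_\ell,N_\ell,\Lambda)$, and define
$$
\mathcal E(G)=\sum_{\ell\ge0}w_\ell T_\ell H_\ell-G .
$$
This function vanishes at $z=0$ and $z=1$. By Lemma S.3,
$$
\|\mathcal E(G)\|_s\le\sum_{\ell\ge0} M_\ell^{1-2s}\le\frac2{M_0}\le\frac1{2B}.
$$

*Fixed point.* The map $G\mapsto F-\mathcal E(G)$ therefore sends $\mathcal B$ into itself. The set $\mathcal B$ is convex, and by the Arzelà–Ascoli theorem it is compact under locally uniform convergence. On $\mathcal B$, this convergence is equivalent to pointwise convergence.

If a sequence converges in $\mathcal B$, the corresponding $H_\ell$ converge pointwise by dominated convergence. By Lemma S.3, so do the $T_\ell H_\ell$, and hence so does their weighted sum. The map is thus continuous.

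The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. At a fixed point $G$,
$$
F=\sum_{\ell\ge0}w_\ell T_\ell H_\ell. \tag{S.6}
$$

*Assembly.* Let $g_{\ell,j}$, $0\le j<N_\ell$, be the links (S.1) that occur in (S.6). Take a cubic lattice in $V$ with spacing $\sqrt d+2$. List its points by increasing norm, and assign them as centres $c_{\ell,j}$ in lexicographic order of $(\ell,j)$. Let $\mathcal X^+$ be the closed $1/2$-neighbourhood of $\mathcal X$, and set
$$
g(c_{\ell,j}+u)=g_{\ell,j}(u)\qquad(u\in\mathcal X^+).
$$
The sets $c_{\ell,j}+\mathcal X^+$ are at distance at least one from each other, and all values lie in $[0,1]$. So $g$ is $3A\Lambda$-Lipschitz on their union. It extends to $\mathbb R^d$ with the same constant (McShane, 1934).

Choose $(\ell,j)$ with probability $w_\ell/N_\ell$, independently of $\xi$, and put $\eta=c_{\ell,j}+\xi/M_\ell$. By (S.6), the model $(g,0,\eta)$ represents $F$. The law of $\eta$ does not depend on $F$ and has a smooth density on $V$. Moreover,
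$$
|c_{\ell,j}|\le C(N_0+\dots+N_\ell)^{1/k}=M_\ell^{1/k+o(1)}.
$$
Thus $\mathbb E|\eta|^q\le C\sum_\ell M_\ell^{1-s+q/k+o(1)}$, which is finite for $q<k(s-1)$.

*The two types of link.* Taking $V=\mathbb R^d$ settles the Lipschitz case. For the increasing case, let $\gamma=(3A\Lambda+1)(1,\dots,1)^\top$ and $V=\gamma^\perp$. The link $\tilde g(u)=g(u)+\gamma^\top u$ is Lipschitz and uniformly increasing. Since $\gamma^\top\eta=0$, we have $\tilde g(x+\eta)-\gamma^\top x=g(x+\eta)$. Hence $(\tilde g,-\gamma,\eta)$ represents $F$.

**Part (ii).** Take $\mathcal H_s$ from Proposition S.1. Suppose that $(g,\beta,\eta)$ represents $F\in\mathcal H_s$ and that $\mathbb E|\eta|^q<\infty$. Let $L\ge1$ bound both $|\beta|$ and the Lipschitz constant of $g$.

We claim that, for integers $R\ge1$, the part of the support of $\eta$ in $[-R,R]^d$ is covered by $CR^k$ unit lattice cubes. This is clear for $k=d$. For a uniformly increasing link, the representation at $x=0$ forces $0\le g\le1$ on the support. Two support points $u,u'$ in the same column of unit cubes parallel to $e_1$ then satisfy $c|u_1-u_1'|\le1+L\sqrt d$. Each column therefore contributes a bounded number of cubes, which proves the claim.

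Fix $\theta$, and let $n=2^\ell$ and $R=\lfloor c_1n^{(1-\theta)/k}\rfloor$ with $c_1$ small. For large $\ell$, conditioning $\eta$ on $[-R,R]^d$ gives a model in $\mathcal M_{n,\theta}$. At every $x$, its total variation distance from $F(x,\cdot)$ is at most $\mathbb P(|\eta|>R)\le CR^{-q}$. By (S.3),
$$
c\,\ell^{-2}n^{1-s}\le Cn^{-q(1-\theta)/k}
$$
for all large $\ell$. Hence $q(1-\theta)\le k(s-1)$. Letting $\theta\downarrow0$ completes the proof. ∎

### B.10 Proof for Theorem 3

(i) Take $V=\mathbb R^d$, $A=4B$ and $\Lambda=L/(3A)\ge A$. Let $N$ be the number of points of the lattice $(\sqrt d+2)\mathbb Z^d$ in $[-R+\frac12,R-\frac12]^d$, so that $N\ge cR^d$. Fix $\theta>0$ and put $M=(\Lambda N)^{1/(1+\theta)}$.

If $M<M_*$, then $LR^d$ is bounded. The claim then follows from $a(F;L,R)\le1$, which is given by the zero link.

Otherwise $H=\psi_M*F$ is $M$-admissible by Lemma S.4(iii). Assemble its $N$ links at these lattice points as in Section B.9, with equal weights. This gives a model in $\mathcal M(L,R)$ with values in $[0,1]$ and distribution function $TH$. By (S.2) and Lemmas S.3 and S.4,
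$$
\|TH-F\|_\infty\le\|TH-\rho_M*H\|_\infty+\|\varphi_M*F-F\|_\infty\le CM^{-s}.
$$
Hence $a(F;L,R)\le C(LR^d)^{-2s/(1+\theta)}$. Take $\theta$ small.

(ii) Fix $\theta\in(0,1)$. Let $n=2^\ell$ be the smallest power of two that exceeds the threshold in Proposition S.1 and satisfies $n^{1-\theta}\ge L(4R)^d$. Then $\mathcal M(L,R)\subset\mathcal M_{n,\theta}$ and $n\le C(LR^d)^{1/(1-\theta)}$. By (S.3) and the Cauchy–Schwarz inequality, every $U\in\mathcal M(L,R)$ satisfies
$$
\int_{\mathcal X}\int_0^{1/2}(F_U-F)^2\,dz\,dx\ge c\,\ell^{-4}n^{-2s}.
$$
For small $\theta$, the right side is at least $c\,(LR^d)^{-2s-\varepsilon}$. ∎
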